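\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,booktabs,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{question}[thm]{Question}
\newtheorem*{asm*}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\ba}{\bar{\alpha}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Engset computation in networks\\ of one, two and three stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Engset formula recovers the blocking probability of a finite-source loss
system from the traffic offered by each source. We study its exact analogue
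for unequal sources in a network, classified by its number of stages (matroid
constraints). There is at most one solution at every load if and only if the
system has one stage. With two stages, as in a switch, there is exactly one
solution if no source offers more than $1/2$ erlang, whatever the size of the
network; this constant cannot be raised above $1$. With three stages,
uniqueness can fail at arbitrarily light per-source load. For per-source loads
below $1$ (one stage) or below $1/2$ (two stages), a damped fixed point
iteration converges at a rate independent of the network. For $N$ unequal
sources of bounded load sharing one group of servers, a randomized iteration
approximates the solution, when there is one, in a nearly linear number of
arithmetic operations.
\end{abstract}

\noindent{\small\emph{Keywords}: Engset formula, loss networks, matroids,
Lorentzian polynomials, Tur\'an-type inequality}

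\noindent{\small\emph{MSC2020}: 90B22, 60K25, 05B35}

\section{Introduction}

The Engset formula gives the probability that a request is lost when $N$
identical sources compete for $m$ servers with no waiting room. Its input is
the traffic $\alpha$ offered by each source. The rate at which an \emph{idle}
source makes requests is usually unknown, and this makes the formula implicit.
Azimzadeh and Carpenter \cite{AC} proved that it has a unique solution and that
Newton's method finds it when $\alpha\le1$. They also showed that the customary
fixed point iteration can diverge. In applications such as optical switches and
vehicle pools, however, the sources are unequal and share several resources. We
ask in which such systems the offered traffic still determines the blocking
probabilities, and how quickly they can be computed.

A \emph{system} consists of sources $1,\dots,N$ and a family $\I$ of the sets
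of sources that can be served together. While idle, source $i$ makes requests
at rate $\lambda_i$. If $S$ is the set of busy sources, a request is accepted
when $S\cup\{i\}\in\I$, and it is then served at rate $\mu_i$. Otherwise it is
\emph{blocked} and the source stays idle. With $x_i=\mu_i/\lambda_i$, detailed
balance gives the stationary law
\[
 \pi(S)=\frac1{Z(x)}\prod_{i\notin S}x_i,
 \qquad Z(x)=\sum_{S\in\I}\prod_{i\notin S}x_i .
\]
The \emph{blocking probability} of source $i$ is
$f_i(x)=\pi(S\cup\{i\}\notin\I\mid i\notin S)$. Its \emph{offered traffic}, in
erlangs, is its long-run request rate times its mean service time:
\begin{equation}\label{eq:a}
 a_i(x)=\frac{\pi(i\notin S)}{x_i}=\partial_i\log Z(x)=\frac1{x_i+1-f_i(x)} .
\end{equation}
Given the offered traffic $\alpha=(\alpha_1,\dots,\alpha_N)$, the vector $P$ of
blocking probabilities therefore satisfies
\begin{equation}
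 P_i=f_i(x)\text{ for all }i,\quad\text{where }x_j=P_j-1+1/\alpha_j .
 \tag{Engset equations}
\end{equation}
We use this correspondence between $P$ and $x$ throughout. A \emph{solution} is
required to have every $x_j>0$, so that it describes an actual queue. For
$\I=\{S:|S|\le m\}$ and identical sources, we recover the Engset formula.

The answer depends on the number of \emph{stages} in $\I$, defined in Section
\ref{sec:prop}. A tree of concentrators has one stage, and a switch with input
and output ports has two. One-stage systems are exactly those with at most one
solution at every load (Theorem \ref{thm:one}). Two-stage systems have a unique
solution up to a universal per-source load, whose best value lies between $1/2$
and $1$ (Theorem \ref{thm:two}). For three stages there is no such load
(Theorem \ref{thm:three}). Section \ref{sec:comp} gives algorithms.

Unequal sources with \emph{known} idle rates were treated by Cohen
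\cite{Cohen}. Convergent iterations are known for an approximation to a model
in which blocking changes the idle time \cite{WZZ}, and for occupancy
recursions on a multirate link \cite{GSW}. Kelly \cite{Kelly} proved uniqueness
of the Erlang fixed point in every network by means of a convex potential. That
fixed point is an approximation which treats links as independent, whereas the
equations above are exact. We know of no earlier uniqueness theorem for them
beyond the symmetric case in \cite{AC}. Our main tool is the theory of
Lorentzian polynomials of Br\"and\'en and Huh \cite{BH}; related inequalities
are discussed in Section \ref{sec:turan}.

\begin{rem*}
The \emph{carried} traffic $\pi(i\in S)$ determines $\pi$ in every system,
because $\pi$ belongs to an exponential family. That argument uses the
convexity of $\log Z$ in $\log x$. By \eqref{eq:a}, offered traffic calls for
concavity in $x$, which can fail.
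\end{rem*}

\section{Properties of the Engset equations}\label{sec:prop}

The following is in force throughout:

\begin{asm*}
$N\ge2$, the family $\I$ is nonempty and closed under taking subsets, and each
$\alpha_i$ is positive. We write $\ba=\max_i\alpha_i$.
\end{asm*}

Such a family is a \emph{matroid} if, whenever $I,J\in\I$ and $|I|<|J|$, some
$j\in J\setminus I$ has $I\cup\{j\}\in\I$. We say that a system has \emph{$k$
stages} if $\I$ is an intersection of $k$ matroids.

A group of $m$ servers is one stage. So is any collection of links of arbitrary
capacities, with each call taking one circuit on each link that it uses,
provided that the sets of users of any two links are nested or disjoint. So is
a pool in which each source can reach only some servers and calls in progress
can be reassigned. A switch in which each call needs one circuit at its input
port and one at its output port has two stages.

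By \eqref{eq:a}, the solutions are the critical points in $(0,\infty)^N$ of
\[
 \Phi(x)=\log Z(x)-\sum_i\alpha_ix_i .
\]

\begin{lem}\label{lem:exist}
$\Phi$ attains its maximum on $[0,\infty)^N$. If $\ba<1$, every maximizer is a
solution.
\end{lem}

At heavier loads there may be no solution. For two sources and one server,
$|a_1-a_2|=|x_1-x_2|/(x_1+x_2+x_1x_2)$ is always less than $1$. Our main results
concern uniqueness:

\begin{thm}[One stage]\label{thm:one}
The Engset equations have at most one solution for every
$\alpha\in(0,\infty)^N$ if and only if $\I$ is a matroid. In that case $\Phi$
has a unique maximizer $x^\star$ on $[0,\infty)^N$. It is the solution if all
its coordinates are positive, and otherwise there is no solution.
\end{thm}

\begin{thm}[Two stages]\label{thm:two}
If the system has two stages and $\ba\le1/2$, the Engset equations have exactly
one solution $x^\star$. On the other hand, there is a two-stage system which,
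for every $A>1$, has at least two solutions for some $\alpha$ with $\ba\le A$.
\end{thm}

The first assertion does not restrict the number of sources, the capacities or
the total load. In particular, blocking probabilities may be arbitrarily close
to $1$.

\begin{thm}[Three stages]\label{thm:three}
For every $\epsilon>0$, there are a three-stage system and a nonempty open set
of $\alpha\in(0,\epsilon)^N$ for which the Engset equations have at least two
solutions. The system is a network of single-circuit links in which each call
uses at most three links.
\end{thm}

Without a bound on the number of stages, the offered traffic may say almost
nothing about blocking. This happens on a single link with two call sizes:

\begin{prop}\label{prop:multi}
Let $0<\alpha<1$ and $\epsilon>0$. There is a link shared by narrowband and
wideband sources, each offering $\alpha$, for which the narrowband blocking
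probability is below $\epsilon$ in one solution and above $1-\epsilon$ in
another.
\end{prop}

All proofs are in Appendix \ref{sec:proofs}.

\section{Computation}\label{sec:comp}

Let $P^\star$ correspond to the point $x^\star$ of Theorem \ref{thm:one} or
\ref{thm:two}. We measure the error in the lost traffic $\alpha_iP_i$:
\[
 \|P-P^\star\|_\alpha^2=\sum_i\alpha_i^2(P_i-P_i^\star)^2 .
\]
Both methods below start from $P^{(0)}=(1,\dots,1)$.

\subsection{Damped iteration}

The customary iteration replaces $P_i$ by $f_i$. We instead update all sources
at once by
\begin{equation}
 P_i\leftarrow\frac{\alpha_iP_i+(1-\alpha_i)f_i}{1+\alpha_i(P_i-f_i)} .
 \tag{damped iteration}
\end{equation}
Equivalently, $x_i\leftarrow x_ia_i(x)/\alpha_i$. This is an ascent step for
$\Phi$ of the kind used in the EM algorithm \cite{DLR}.

\begin{thm}\label{thm:damped}
Suppose that the system has one stage and $\ba<1$, and let $q=\ba$; or that it
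has two stages and $\ba<1/2$, and let $q=\ba/(1-\ba)$. Then the damped
iteration satisfies
\[
 \|P^{(n)}-P^\star\|_\alpha^2\le\frac{3N}{1-q}\,q^n .
\]
\end{thm}

Evaluating $f_i$ exactly may be expensive, but approximations suffice. The
number of common bases of two matroids given by independence oracles has a
fully polynomial randomized approximation scheme \cite{OA,CL}. This yields:

\begin{cor}\label{cor:poly}
In either case of Theorem \ref{thm:damped}, let the stages be given by
independence oracles. With probability at least $3/4$, one can find $P$ with
$\|P-P^\star\|_\alpha\le\epsilon$ in time polynomial in $N$, $1/\epsilon$,
$1/(1-q)$ and $1/\min_i\alpha_i$.
\end{cor}

\subsection{Randomized iteration}

For one stage, the restriction on the load can be removed by updating one
source at a time. At each step, choose $i$ independently and uniformly at
random, and set
\begin{equation}
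 P_i\leftarrow\max\{f_i,\,1-1/\alpha_i\}.\tag{randomized iteration}
\end{equation}
The truncation expresses that a source carries at most one erlang. This is
random coordinate ascent on $\Phi$ (see \cite{Nesterov} for such methods).

\begin{thm}\label{thm:random}
For every one-stage system and every $\alpha$, the randomized iteration
satisfies
\[
 \mathbb E\,\|P^{(n)}-P^\star\|_\alpha^2
 \le2(1+\ba)N\exp\left(-\frac{n}{e(1+\ba)N}\right).
\]
\end{thm}

For unequal sources on one group of servers, $N$ steps can be performed in
nearly linear time:

\begin{cor}\label{cor:fast}
Let $\I=\{S:|S|\le m\}$ with $0<m<N$, and let $0<\epsilon<1$. A vector $P$ with
$\mathbb E\|P-P^\star\|_\alpha^2\le\epsilon^2$ can be computed in
\[
 O\left((1+\ba)\,N\log^3N\,\log\frac{(1+\ba)N}{\epsilon}\right)
\]
exact arithmetic operations.
\end{cor}

\section{Comparison of methods}

Table \ref{tab} collects the proved guarantees. The methods analyzed in
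\cite{AC} solve for one unknown and rely on monotonicity and convexity on the
line. The present methods solve for $N$ unknowns, and their bounds depend on
the network only through $N$ and the number of stages. We have not run
numerical experiments or studied rounding error.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Method & System & Condition & Factor in error bound\\
\midrule
Fixed point \cite{AC} & identical sources, $m$ servers
 & $\alpha\le1$, $N\ge2m$ & \\
Newton \cite{AC} & identical sources, $m$ servers & $\alpha\le1$ & \\
Damped & one stage & $\ba<1$ & $\ba$\\
Damped & two stages & $\ba<1/2$ & $\ba/(1-\ba)$\\
Randomized & one stage & none & $\exp(-1/(e(1+\ba)))$\\
\bottomrule
\end{tabular}
\caption{Sufficient conditions for convergence. The last column is the factor
by which our bound on the squared error shrinks per $N$ source updates.}
\label{tab}
\end{table}

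\section{A Tur\'an-type inequality}\label{sec:turan}

The Tur\'an-type inequality of \cite{AC} compares a hypergeometric polynomial
with its first two derivatives. Its role here is played by an upper bound on
the matrix $Z\nabla^2Z-\nabla Z\,\nabla Z^{\mathsf T}$. For $h\in\mathbb R^N$,
let $V(h)=\Var_\pi(\sum_{i\in S}h_i)$. Differentiation gives
\begin{equation}\label{eq:hess}
 \sum_{i,j}h_ih_jx_ix_j\,\partial_i\partial_j\log Z=V(h)-\sum_ia_ix_ih_i^2 .
\end{equation}
The bound says that the offered traffic controls the fluctuations of the
carried traffic:

\begin{thm}[A Tur\'an-type inequality]\label{thm:turan}
Let $x\in(0,\infty)^N$ and $h\in\mathbb R^N$. Then
\begin{align}
 V(h)&\le\sum_i\frac{x_i}{1+x_i}\,a_ih_i^2
  &&\text{if the system has one stage,}\label{eq:v1}\\
 V(h)&\le\sum_ia_ih_i^2
  &&\text{if the system has two stages.}\label{eq:v2}
\end{align}
\end{thm}

The log-concavity of $Z$ for one matroid is due to \cite{BH}, and is used for
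sampling in \cite{CGZZ}. Covariance bounds for one matroid appear in
\cite[Section 5]{LL}, and degree-free bounds for matchings appear in
\cite{CCZ,MY}. For two matroids, Chen and Liu \cite{CL} base their counting
algorithm on a Poincar\'e inequality. Inequalities of that kind, applied to
linear functions, give bounds like \eqref{eq:v2}. We therefore claim no
priority for the variance bounds themselves. We derive the forms that we need
directly from \cite{BH}.

We also record a one-variable inequality. It confirms the conjecture at the end
of \cite{AC} and, as observed there, removes the condition $\alpha\le1$ for
Newton's method.

\begin{prop}\label{prop:convex}
For identical sources and $0<m<N$ servers, the right-hand side $f$ of the
Engset formula, viewed as a rational function of $P$, is convex on
$[0,\infty)$ for every $\alpha>0$.
\end{prop}

\section{Future work}

We have not determined the best constant in Theorem \ref{thm:two}.

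\begin{question}
Does every two-stage system have a unique solution when $\ba<1$?
\end{question}

Theorem \ref{thm:two} also does not cover all networks with two-link routes,
since their links need not split into inputs and outputs. It would be useful to
know whether they have a universal threshold too.

\appendix
\section{Proofs of results}\label{sec:proofs}

Write $Z=x_iA_i+B_i$, where $A_i$ and $B_i$ do not depend on $x_i$. Since $\I$
is closed under subsets, $0\le B_i\le A_i$ for $x\ge0$. Hence $A_i>0$ on
\[
 D=\{x\in[0,\infty)^N:Z(x)>0\}.
\]
The formulas $f_i=1-B_i/A_i$ and $a_i=A_i/Z=1/(x_i+1-f_i)$ extend $f_i$ and
$a_i$ continuously to $D$. We put $\Phi=-\infty$ where $Z=0$.

If $x=(t,\dots,t)$ and $t\to\infty$, then $\pi(\emptyset)\to1$ and the
quadratic form \eqref{eq:hess} tends to $-\sum_ih_i^2$. Thus, in every system,
\begin{equation}\label{eq:nd}
 \nabla^2\log Z\text{ is negative definite at some point of }(0,\infty)^N .
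\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
The function $e^\Phi$ is continuous on $[0,\infty)^N$ and vanishes at infinity,
so it has a maximizer. Every maximizer $x^\star$ lies in $D$ and satisfies
\begin{equation}\label{eq:kkt}
 a_i(x^\star)\le\alpha_i\text{ for all }i,
 \text{ with equality if }x_i^\star>0 .
\end{equation}
If $x_i^\star=0$, then $a_i(x^\star)=1/(1-f_i)\ge1$. This is impossible when
$\ba<1$.
\end{proof}

Lorentzian polynomials are a class of homogeneous polynomials with nonnegative
coefficients. We need only the following facts, from
\cite[Theorems 2.10, 2.30 and 4.10, Corollaries 2.11 and 2.32]{BH}:

\begin{lem}\label{lem:BH}
Lorentzian polynomials are closed under products, nonnegative linear
substitutions, derivatives in nonnegative directions, and limits in a fixed
degree. A nonzero Lorentzian polynomial is log-concave on the positive orthant.
If $r$ is the rank function of a matroid on $\{1,\dots,n\}$ and $0<\eta\le1$,
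then
\[
 \sum_{T\subseteq\{1,\dots,n\}}\eta^{-r(T)}\,w_0^{\,n-|T|}\prod_{i\in T}w_i
\]
is Lorentzian.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:turan}]
Call a polynomial \emph{good} if it arises from a Lorentzian polynomial by
setting $w_0=1$. In Lemma \ref{lem:BH}, replace $w_i$ by $\eta w_i$ for $i\ge1$
and let $\eta\to0$. This shows that the generating polynomial of the
independent sets of a matroid is good. Multiplying instead by
$\eta^{r(\{1,\dots,n\})}$ and letting $\eta\to0$ shows the same for the
spanning sets.

Let $\mathcal J$ be a matroid. The complements of its members are the spanning
sets of the dual matroid. Replace each element $i$ of the dual by $k$ parallel
copies, each with variable $s_i/k$. A set of copies spans exactly when the
elements that it represents do. Therefore
\[
 G_k(s)=\sum_{S\in\mathcal J}\prod_{i\notin S}\left((1+s_i/k)^k-1\right)
\]
is good. As $k\to\infty$, it converges locally uniformly, with all derivatives,
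to
\[
 G(s)=\sum_{S\in\mathcal J}\prod_{i\notin S}(e^{s_i}-1).
\]

\emph{One stage.} Take $\mathcal J=\I$. Then $\log Z$ is concave in the
variables $s_i=\log(1+x_i)$. By the chain rule,
\begin{equation}\label{eq:h1}
 \nabla^2\log Z\preceq-\diag\left(\frac{a_i}{1+x_i}\right).
\end{equation}
By \eqref{eq:hess}, this is \eqref{eq:v1}.

\emph{Two stages.} Let $\I=\I_1\cap\I_2$. Take $\mathcal J=\I_2$ and let
$g(z)=\sum_{S\in\I_1}\prod_{i\in S}z_i$. Fix $x$ and define
\[
 J_i=\partial_{z_i}+x_i\partial_{s_i},\qquad
 F(z,s)=J_1\cdots J_N\,[g(z)G(s)] .
\]
The coefficient of the Taylor expansion of $gG$ is easy to read off: the
derivative $\partial_z^\beta\partial_s^\nu[gG](0,0)$ equals $1$ if $\beta$ is
the indicator of a member of $\I_1$ and $\{i:\nu_i=0\}\in\I_2$, and it equals
$0$ otherwise. Hence $F(0,0)=Z(x)>0$. By Lemma \ref{lem:BH}, $F$ is a limit of
good polynomials, so it is log-concave on the positive orthant. By continuity,
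the Hessian of $\log F$ at the origin is negative semidefinite.

We test this Hessian on the directions
$L_i=\partial_{s_i}-x_i^{-1}\partial_{z_i}$. On $gG$ we have
$\partial_{z_i}^2=0$ and $\partial_{s_i}^2=\partial_{s_i}$, and so
\[
 J_iL_i=x_i\partial_{s_i},\qquad
 J_iL_i^2=x_i\partial_{s_i}-\partial_{z_i}\partial_{s_i} .
\]
At the origin, this gives
\begin{align*}
 L_iF/F&=\pi(i\notin S),\\
 L_iL_jF/F&=\pi(i,j\notin S)\qquad(i\ne j),\\
 L_i^2F/F&=\pi(i\notin S)-b_i,
\end{align*}
where $b_i=\pi(i\notin S,\ S\cup\{i\}\in\I_1)/x_i\le a_i$. Therefore
\[
 0\ge\Big(\sum_ih_iL_i\Big)^2\log F\,(0,0)=V(h)-\sum_ib_ih_i^2,
\]
which proves \eqref{eq:v2}.
\end{proof}

By \eqref{eq:hess}, inequality \eqref{eq:v2} can be written as
\begin{equation}\label{eq:h2}
 \nabla^2\log Z\preceq-\diag\left(\frac{a_i(x_i-1)}{x_i^2}\right).
\end{equation}
The next lemma integrates \eqref{eq:h1} and \eqref{eq:h2}.

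\begin{lem}\label{lem:tangent}
For one stage, let $c=1$ and $K=D$. For two stages and $\ba<1/2$, let
$c=(1-\ba)/(1-2\ba)$ and $K=[1/\ba-1,\infty)^N$. For $x,x'\in K$,
\begin{equation}\label{eq:tan}
 \log Z(x')-\log Z(x)\le\sum_ia_i(x)(x_i+c)\log\frac{x_i'+c}{x_i+c} .
\end{equation}
If $x^\star\in K$ satisfies \eqref{eq:kkt}, then for $x\in K$,
\begin{equation}\label{eq:low}
 \Phi(x^\star)-\Phi(x)\ge
 \sum_i\frac{\alpha_i(x_i-x_i^\star)^2}{2(c+\max\{x_i,x_i^\star\})} .
\end{equation}
\end{lem}

\begin{proof}
In the interior of $K$ we have $\nabla^2\log Z\preceq-\diag(a_i/(x_i+c))$. For
one stage, this is \eqref{eq:h1}. For two stages, it follows from
\eqref{eq:h2}, since $c\ge x_i/(x_i-1)$ on $K$. Thus $\log Z$ is concave in the
variables $\log(x_i+c)$, which range over a box. Its tangent inequality is
\eqref{eq:tan}, and this extends to all of $K$ by continuity.

Now apply \eqref{eq:tan} with base point $x^\star$, and write $v_i=x_i+c$ and
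$v_i^\star=x_i^\star+c$. We may replace $a_i(x^\star)$ by $\alpha_i$, because
$\log(v_i/v_i^\star)\ge0$ when $x_i^\star=0$. This gives
\[
 \Phi(x^\star)-\Phi(x)\ge
 \sum_i\alpha_i\left(v_i-v_i^\star-v_i^\star\log\frac{v_i}{v_i^\star}\right)
 =\sum_i\alpha_i\int_{v_i^\star}^{v_i}\frac{t-v_i^\star}{t}\,dt,
\]
and \eqref{eq:low} follows.
\end{proof}

The converse in Theorem \ref{thm:one} uses a result of Ball
\cite[Theorem 1]{Ball}:

\begin{lem}\label{lem:ball}
Let $U\subseteq\mathbb R^N$ be open and convex, and let $W\in C^1(U)$. Suppose
that $\nabla W$ is locally one-to-one and that, near some point, $W$ lies above
its tangent plane at that point. Then $W$ is strictly convex.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Let $\I$ be a matroid. By \eqref{eq:low}, any point of $D$ satisfying
\eqref{eq:kkt} is the unique maximizer of $\Phi$. All maximizers and all
solutions satisfy \eqref{eq:kkt}. Together with Lemma \ref{lem:exist}, this
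proves the assertions about matroids.

Conversely, suppose that no $\alpha$ has two solutions. Then $\nabla\log Z$ is
one-to-one on $(0,\infty)^N$. By \eqref{eq:nd} and Lemma \ref{lem:ball},
applied to $W=-\log Z$, the polynomial $Z$ is log-concave.

Suppose that $\I$ is not a matroid. Among the pairs $I,J$ violating the
definition, choose one with $|I\setminus J|$ minimal. This set is nonempty, as
$\I$ is closed under subsets. Remove one of its elements from $I$ to obtain
$T$. By minimality, applied twice, two elements of $J\setminus I$ can be added
to $T$. Label these $1$ and $2$, and label the removed element $3$. Then
\[
 T\cup\{1,2\},\ T\cup\{3\}\in\I,\qquad
 T\cup\{1,3\},\ T\cup\{2,3\}\notin\I .
\]
Divide $Z$ by the variables indexed outside $T\cup\{1,2,3\}$ and send them to
infinity. Send the variables indexed by $T$ to zero. The limit is
\begin{equation}\label{eq:Z0}
 Z_0=x_3(1+x_1)(1+x_2)+x_1x_2,
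\end{equation}
which must also be log-concave. But $t\mapsto\log Z_0(t,t,1/2)$ has second
derivative $2$ at $t=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
A solution exists by Lemma \ref{lem:exist}. Every solution has
$x_i\ge1/\alpha_i-1\ge1$. On the open segment between two distinct solutions,
each coordinate that varies exceeds $1$. By \eqref{eq:h2}, $\Phi$ has negative
second derivative along that segment, so its endpoints cannot both be critical.

For the second assertion, take two single-circuit links, one used by sources
$1,3$ and the other by sources $2,3$. This system has two stages, and $Z$ is
given by \eqref{eq:Z0}. Fix $1<\alpha_3<\min\{A,4\}$. For $0<w<1/2$, let
\[
 x_1=x_2=\frac{w}{1-w},\qquad x_3=\frac1{\alpha_3}-w^2>0 .
\]
Then $Z_0=1/(\alpha_3(1-w)^2)$, so that $a_3=\alpha_3$ and
\[
 a_1=a_2=\psi(w),\qquad\psi(w)=(1-w)\left(1+\alpha_3w(1-w)\right).
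\]
We have $\psi(0)=1$, $\psi'(0)=\alpha_3-1>0$ and $\psi(1/2)<1$. Hence every
value slightly larger than $1$ is taken by $\psi$ at least twice in $(0,1/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
We use the second-moment mechanism of Kesten and Stigum \cite{KS}. Assume
$\epsilon<1$ and fix an integer $k>48/\epsilon$. Take a complete binary tree of
depth $d\ge1$, and make each edge a single-circuit link. At each vertex place
$k$ sources whose calls need all the links at that vertex. The edges can be
properly colored with three colors. Links of one color have disjoint sets of
users, so the system has three stages.

At most one source per vertex is busy, and occupied vertices are nonadjacent.
Let $k/x_i$ equal $16$ at the root, $3$ at the leaves, and $48$ elsewhere. In
the subtree rooted at $v$, let $R_v$ be the total weight of the states with $v$
occupied divided by that of the states with $v$ vacant. Then $R_v=3$ at a leaf,
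$R_v=48/(1+3)^2=3$ at the other non-root vertices, and $R_v=16/(1+3)^2=1$ at
the root.

Occupancy is therefore a Markov chain down the tree. The root is occupied with
probability $1/2$. A child of an occupied vertex is vacant, and a child of a
vacant vertex is occupied with probability $3/4$. The occupancies of the root
and of any leaf thus have covariance $\frac14(-\frac34)^d$. Let $h$ be the
indicator of the sources at the leaves. By the Cauchy--Schwarz inequality,
\[
 V(h)\ge4\left(2^d\cdot\tfrac14\left(\tfrac34\right)^d\right)^2
 =\tfrac14\left(\tfrac94\right)^d,
 \qquad\text{whereas}\qquad\sum_ia_ix_ih_i^2\le k2^d .
\]
For large $d$, \eqref{eq:hess} shows that $\nabla^2\log Z$ has a positive
eigenvalue at $x$. Also, $a_i(x)\le1/x_i<\epsilon$ for every $i$.

Both properties hold on a neighborhood $U$ of $x$. For $x'\in U$ and
$\alpha=a(x')$, the point $x'$ is a solution that does not maximize $\Phi$.
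Lemma \ref{lem:exist} gives a second solution. Finally,
$\det\nabla^2\log Z$ is a nonzero rational function by \eqref{eq:nd}, so it is
nonzero somewhere in $U$. By the inverse function theorem, $a(U)$ contains a
nonempty open set.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:multi}]
Let $\beta=\alpha/(1-\alpha)$ and choose $\alpha<\rho_-<\tau<\rho_+<\beta$. The
link has $n$ circuits. There are $n$ narrowband sources needing one circuit and
$M=\lceil(1+\tau)^n\rceil$ wideband sources needing all $n$. Let $1/x_i$ equal
$\rho$ for the former and $\sigma$ for the latter. With
$W=(1+\rho)^n+M\sigma$, the probabilities of being busy are
\[
 y=\frac{\rho(1+\rho)^{n-1}}W\le\frac\rho{1+\rho},\qquad
 y'=\frac\sigma W\le\frac\sigma{1+\sigma} .
\]
By \eqref{eq:a}, every fixed point of
$(\rho,\sigma)\mapsto(\alpha/(1-y),\alpha/(1-y'))$ is a solution. This map
preserves $[\alpha,\beta]^2$, since $\alpha(1+\beta)=\beta$.

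As $n\to\infty$, its first component tends uniformly to $\alpha$ on the
rectangle $\rho\le\rho_-$. On the rectangle $\rho\ge\rho_+$, it tends uniformly
to $\alpha(1+\rho)\ge\alpha(1+\rho_+)>\rho_+$. For large $n$, each rectangle is
thus mapped into itself and contains a fixed point by Brouwer's theorem. The
narrowband blocking probability is $M\sigma/(M\sigma+(1+\rho)^{n-1})$. It tends
uniformly to $1$ on the first rectangle and to $0$ on the second.
\end{proof}

For the algorithms, let $\Delta(x)=\Phi(x^\star)-\Phi(x)$. By \eqref{eq:a} and
\eqref{eq:kkt}, $x_i^\star\le1/\alpha_i=x_i^{(0)}$. The monotonicity of $Z$ and
\eqref{eq:low} give
\begin{equation}\label{eq:gap}
 \Delta(x^{(0)})\le N,\qquad
 \|P-P^\star\|_\alpha^2\le2(1+c\ba)\,\Delta(x),
\end{equation}
the latter for all $x\in K$ with $x_i\le1/\alpha_i$ for every $i$.

\begin{proof}[Proof of Theorem \ref{thm:damped}]
The update $x_i^+=x_ia_i/\alpha_i$ preserves the box
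$\prod_i[1/\alpha_i-1,1/\alpha_i]\subseteq K$, because
$x_i/(1+x_i)\le x_ia_i\le1$. This box contains $x^{(0)}$ and $x^\star$. Let
\[
 d_i=\max_{r>0}\,\{a_i\log r-\alpha_i(r-1)\}\ge0,
\]
where the maximum is attained at $r=a_i/\alpha_i$. Since $Z(x')/Z(x)$ is the
$\pi$-expectation of $\prod_{i\notin S}x_i'/x_i$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
 \Phi(x')-\Phi(x)\ge\sum_ix_i\left(a_i\log\frac{x_i'}{x_i}
 -\alpha_i\Big(\frac{x_i'}{x_i}-1\Big)\right).
\end{equation}
In particular, $\Phi(x^+)-\Phi(x)\ge\sum_ix_id_i$. On the other hand,
\eqref{eq:tan} with $x'=x^\star$ gives $\Delta(x)\le\sum_i(x_i+c)d_i$.

In both cases of the theorem, $q=c/(c+1/\ba-1)$, so $x_i\ge(1-q)(x_i+c)$. It
follows that $\Delta(x^+)\le q\,\Delta(x)$. We conclude by \eqref{eq:gap},
since $2(1+c\ba)\le3/(1-q)$ in both cases.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Allow each coordinate of $x^{(0)}$ and of each update to be too large by a
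factor in $[1,1+\delta]$, where $\delta\le1$. The iterates then stay in
$\prod_i[1/\alpha_i-1,2/\alpha_i]$, and both bounds in \eqref{eq:gap} hold with
an extra factor $2$. Since $x_ia_i\le1$, the errors lower the right side of
\eqref{eq:jensen} by at most $N(\delta-\log(1+\delta))\le N\delta^2$. Thus
\[
 \Delta(x^{(n)})\le2Nq^n+N\delta^2/(1-q),
\]
so polynomially large $n$ and $1/\delta$ suffice.

This tolerance lets us keep each $1/x_j$ an integer multiple of $1/Q$, for an
integer $Q=O(1/(\delta\min_i\alpha_i))$. Note that $1/x_j\le1/(1-q)$. An update
requires $\pi(i\notin S)$ to relative error $\delta/10$. This probability is a
ratio of two sums of the form $\sum_S\prod_{j\in S}x_j^{-1}$, each over the
common independent sets of two matroids (equal ones, for one stage).

In both matroids, replace $j$ by $Q/x_j$ parallel copies and truncate to rank
$k$. The terms with $|S|=k$ sum to $Q^{-k}$ times the number of common bases,
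or to zero if either original rank is below $k$. Apply the approximation scheme
of \cite{OA,CL} for each $k$, with failure probabilities summing to at most
$1/4$ over all calls.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Fix $x\in D$. Changing $x_i$ to $x_i+t$ changes $\Phi$ by
\[
 \varphi_i(t)=\log(1+a_it)-\alpha_it .
\]
The update of source $i$ attains $\gamma_i=\max_{t\ge-x_i}\varphi_i(t)\ge0$.
In particular, the iterates stay in $D$, and they satisfy $x_i\le1/\alpha_i$.
We claim that
\begin{equation}\label{eq:claim}
 \Delta(x)\le e(1+\ba)\sum_i\gamma_i .
\end{equation}
Each step then multiplies $\mathbb E\Delta$ by at most $1-1/(e(1+\ba)N)$, and
the theorem follows from \eqref{eq:gap}.

Let $H=\{i:a_i>e\alpha_i\}$. Put $x_i'=1/a_i$ for $i\in H$ and $x_i'=x_i^\star$
otherwise. Since $Z$ has nonnegative coefficients and is affine in each
variable,
\[
 Z(x^\star)\le Z(x')\prod_{i\in H}\max\{1,a_ix_i^\star\} .
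\]
Hence $x'\in D$, and \eqref{eq:tan} gives $\Delta(x)\le\sum_iT_i$, where
\[
 T_i=a_i(x_i+1)\log\frac{x_i'+1}{x_i+1}-\alpha_i(x_i^\star-x_i)
 +\mathbf 1_{\{i\in H\}}\log\max\{1,a_ix_i^\star\} .
\]

Suppose $i\notin H$. Then $\theta=a_i(x_i+1)=1+a_if_i$ lies in $[1,1+e\ba]$,
and
\[
 T_i=\theta\,\varphi_i\left(\frac{x_i^\star-x_i}{\theta}\right)
 \le(1+e\ba)\gamma_i .
\]

Suppose $i\in H$, and let $r=a_i/\alpha_i>e$. The first term of $T_i$ is at
most $a_i(x_i'-x_i)=1-a_ix_i$. Moreover,
$\log\max\{1,a_it\}-\alpha_it\le\log r-1$ for all $t\ge0$. Therefore
\[
 T_i\le\log r-(a_i-\alpha_i)x_i\le\log r .
\]
Here $\gamma_i=\log r-1+1/r$. The function $e(\log r-1+1/r)-\log r$ vanishes at
$r=e$ and increases afterwards, so $T_i\le e\gamma_i$. This proves
\eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fast}]
By Theorem \ref{thm:random}, it suffices to perform $N$ steps, with their
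indices drawn in advance, in $O(N\log^3N)$ operations. For a set $T$ of
sources, consider the power series
\[
 \Gamma_T(z)=\frac1{1-z}\prod_{j\notin T}(x_j+z).
\]
Call its coefficients of degrees $m-|T|,\dots,m$ the \emph{window} of $T$;
coefficients of negative degree are zero. The window of $\{i\}$ is $(B_i,A_i)$,
which gives $f_i$.

We process a block of $\ell$ consecutive steps recursively, given the window of
the set $T$ of sources chosen in the block. This window does not change during
the block. Split the block into halves and process them in order. If $T'$ is
the set chosen in one half, then
\[
 \Gamma_{T'}=\Gamma_T\prod_{j\in T\setminus T'}(x_j+z),
\]
with the values of $x_j$ current at the start of that half. The product has
degree $|T|-|T'|$, so the window of $T'$ is determined by it and the window of
$T$. A product tree with fast polynomial multiplication computes the new window
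in $O(\ell\log^2\ell)$ operations. Summing over the recursion gives
$O(N\log^3N)$. The initial window costs $O(N\log^2N)$ by a product tree and
partial sums.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
Let $u=1+x=P+1/\alpha>0$. Then $f=\binom{N-1}m/p(u)$, where $p(u)$ is the
coefficient of $z^m$ in $(1+z)^{N-1}/(1-xz)$. Writing $1-xz=1+z-uz$ gives
\[
 p(u)=\sum_{k=0}^mp_ku^k,\qquad p_k=\binom{N-2-k}{m-k} .
\]
If $m=N-1$, then $p(u)=u^m$ and the claim is clear. Otherwise the ratios
$p_{k+1}/p_k=(m-k)/(N-2-k)$ are nonincreasing for $0\le k<m$. Put $p_k=0$ for
$k>m$. The coefficient of $u^{n-2}$ in $2(p')^2-pp''$ is
\[
 \sum_{j=0}^np_jp_{n-j}\left(3j(n-j)-\binom n2\right).
\]
Both $p_jp_{n-j}$ and the factor in parentheses are nondecreasing as $j$ moves
toward $n/2$, and the latter sums to zero. By Chebyshev's sum inequality, the
coefficient is nonnegative. Hence $(1/p)''=(2(p')^2-pp'')/p^3\ge0$.
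\end{proof}

\end{document}
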